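# Densest Region Detection Below the Critical Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the task of finding, from un-labeled samples in $\mathbb R^n$, a set of prescribed volume that carries almost as much probability as the best member of a given class. Ben-David, Eiron and Simon showed that, if the output must belong to the class, the task has a critical margin. For cubes it stays NP-hard until the output may be $2^n$ times larger than its competitors. We ask what remains of this phenomenon when the output may be any set with an efficient membership test.

For *every* convex body $K$ and every $\mu>0$, we compete with all translates of $K$ by means of a set of volume at most $(1+\mu)^n\operatorname{vol}K$. For fixed accuracy and small $\mu$, the running time is $\exp(O(\mu^{-1}\log\mu^{-1}))\operatorname{poly}(n)$. We prove that time $\exp(\Omega(1/\mu))$ is necessary when $K$ is given by an oracle.

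We then show that a large non-parametric class needs no extra volume at all. For each fixed accuracy, one polynomial time algorithm outputs a set of volume at most $V$ that competes with *all* sets $\{x:\sum_j\varphi_j(x_j)\le0\}$ of volume at most $V$, where the $\varphi_j$ are arbitrary unknown convex functions.

## 1 Introduction

Locating the places where an unknown distribution is dense is a basic task of un-supervised learning. In statistics it is known as the estimation of minimum volume sets [20]. Its computational complexity was investigated by Ben-David, Eiron and Simon [3]. Their learner fixes a class of sets of equal volume, and looks for the member that contains the most sample points. They proved that this is NP-hard to approximate for balls and for axis-aligned cubes.

They therefore introduced a margin, which amounts to letting the output be a dilated copy of its competitors. For balls, every constant dilation $1+\mu$ makes the problem tractable. For cubes, the problem is hard at every dilation below $2$ and easy at $2$.

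In terms of density this is bad news, since a dilation by $2$ multiplies the volume by $2^n$. However, the class plays two roles in that model. It is the benchmark, and it is the device that prevents over-fitting. A learner who wants a dense region has no reason to use the same class for both. We are led to the following question:

> *If the output may be any set whose membership can be tested efficiently, how much extra volume is needed in order to compete with a given class?*

For translates of a general symmetric convex body we know of no earlier polynomial time guarantee better than the factor $2^n$, which is obtained by centering the output at a sample point (see [11, 21]). The core-set method, which handles balls [1, 3], does not extend to general bodies [4]. Outputs from outside the class were used by Gao, Shan, Srinivas and Vijayaraghavan [11], who compete with Euclidean balls within a volume factor of $\exp(\tilde O(\sqrt n))$. The same authors compete with ellipsoids of condition number $\beta$ within a factor of $O(\beta)^{\gamma n}$, while multiplying the missed probability by $O(1/\gamma)$ [12].

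Our first result is that no convex body has a positive constant critical margin. For any convex body, symmetric or not, and any constant $\mu>0$, the volume factor $(1+\mu)^n$ is achieved in polynomial time. The number of samples depends neither on the body nor on the dimension.

Our second result shows that the dependence of this algorithm on $\mu$ is nearly optimal. For bodies given by an oracle, polynomial time is possible when $\mu\ge\log\log n/\log n$, and impossible when $\mu=o(1/\log n)$. The lower bound uses no complexity assumption.

Our third result, which takes most of the work, removes the margin altogether for *separable* convex sets. These are the sets $\{x:\sum_j\varphi_j(x_j)\le0\}$ with convex $\varphi_j$. They include the two classes of [3], weighted $\ell_p$-balls for all $p\ge1$, Orlicz balls, axis-aligned ellipsoids of any condition number, and the level sets of all log-concave product densities. The algorithm is not told the shape. It competes with all these sets at once, on an arbitrary distribution, with volume factor $1$.

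Section 2 defines the problems and lists the known results that we use. Sections 3 and 4 contain the algorithm and the lower bound for general convex bodies. Section 5 treats separable sets, with one long proof deferred to the appendix. Section 6 lists open questions.

## 2 Definitions and Basic Results

### 2.1 The Detection Problems

A *region* is a subset of $\mathbb R^n$ given by a deterministic membership procedure. Our time bounds apply both to the algorithm that outputs a region and to one run of that procedure. We count operations on real numbers (arithmetic, comparisons, square roots, $\exp$ and $\ln$) at unit cost. $B^n$ denotes the closed Euclidean unit ball, and $n\ge2$ throughout.

**Definition 2.1** *An algorithm* competes with a class $\mathcal H$ at volume $V$, *with accuracy $\varepsilon$ and confidence $\delta$, if the following holds for every distribution $D$. Given independent samples from $D$, it outputs with probability at least $1-\delta$ a region $G$ such that*
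$$\operatorname{vol}G\le V\qquad\text{and}\qquad D(G)\ge\sup_{H\in\mathcal H}D(H)-\varepsilon .$$

We consider two instances of this task.

**Densest Translate (DT$[\mu]$)** We are given $0<\mu\le1$ and a convex body $K$ with $B^n\subseteq K\subseteq RB^n$. The body is accessed through an oracle that returns the point of $K$ nearest to a query point. The region may call the oracle too. The goal is to compete with the translates of $K$ at volume $(1+\mu)^n\operatorname{vol}K$.

**Densest Separable Region (DSR)** A *separable set* has the form $\{x\in[0,1]^n:\sum_j\varphi_j(x_j)\le0\}$, where each $\varphi_j:[0,1]\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. We are given $0<V\le1$, and $D$ is supported in $[0,1]^n$. The goal is to compete, at volume $V$, with all separable sets of volume at most $V$.

Our algorithm for DT uses the oracle only for separation. Our algorithm for DSR depends on $V$ only through $\log(1/V)$, so the restriction to $[0,1]^n$ is a matter of scaling.

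### 2.2 Some Known Results

The first result is quoted for comparison only.

**Theorem 2.2 (Ben-David, Eiron and Simon [3])** *Let $1\le\alpha<2$ and $\gamma<1/22$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm finds, for every finite multi-set in $\mathbb R^n$, an axis-aligned cube of side $\alpha$ that contains $1-\gamma$ times as many points as the best axis-aligned unit cube.*

**Theorem 2.3 (Dyer, Frieze and Kannan [8], with [14])** *Let $C$ be a convex subset of a known ball of radius $R\ge1$, given by a separation oracle, and let $0<\xi,\eta,\beta<1$. A randomized algorithm running in time $\operatorname{poly}(n,1/\eta,\log(R/\xi\beta))$ outputs, with probability at least $1-\beta$, a number between $\max(\operatorname{vol}C,\xi)$ and $(1+\eta)\max(\operatorname{vol}C,\xi)$.*

Here the ellipsoid method either certifies that $\operatorname{vol}C\le\xi$ or finds the inscribed ball that [8] requires.

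**Theorem 2.4 (Urysohn, see [19])** *Let $h_K(u)=\max_{x\in K}x\cdot u$, and let $\bar h$ be the average of $h_K$ over the unit sphere. Then $\operatorname{vol}K\le\bar h^{\,n}\operatorname{vol}B^n$.*

**Theorem 2.5 (Esseen [10])** *Let $X_1,\dots,X_n$ be independent real random variables, and let $X_j'$ be independent copies. For an absolute constant $A_0$ and every $a$,*
$$\Pr\Big[a\le\sum_jX_j\le a+1\Big]\le A_0\Big(\sum_j\mathbb E\min\big(1,(X_j-X_j')^2\big)\Big)^{-1/2}.$$

## 3 The Relaxed Densest Translate Problem

Our algorithm adapts the halving method of on-line learning [17]. It never commits to a center. It accepts a point whenever a certain exponentially small fraction of the centers that are still possible would accept it.

Put $\eta=\mu/6$, $K'=(1+\eta)K$, $\lambda=(1+\eta)^n$ and
$$k=3+\lceil\ln(1/\eta)/\ln(1+\eta)\rceil=O(\mu^{-1}\log(2/\mu)).$$
For a sequence $Q=(x_1,\dots,x_i)$, let $v(Q)$ be the volume of $\bigcap_{h\le i}(x_h-K')$. This is the set of centers $c$ such that $c+K'$ contains $Q$.

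We use two facts. The first follows from Fubini's theorem, as in the work of Rogers and Shephard on difference bodies [18]:
$$\int v(Q,x)\,dx=v(Q)\operatorname{vol}K'. \tag{1}$$
Second, if $Q\subseteq c+K$ then every point of $c-\eta K$ is a possible center, so
$$v(Q)\ge\eta^n\operatorname{vol}K\ge v_0:=\eta^n\operatorname{vol}B^n. \tag{2}$$

Let $M=\lceil(2/\varepsilon)^k\ln(4/\delta)\rceil$. Let $\hat v(Q)$ be the estimate of $v(Q)$ from Theorem 2.3, with $\xi=v_0/(4\lambda)$ and $\beta=\delta\eta/(4Mk(2R)^n)$. We draw one random string and use it in all calls, so that $\hat v$ is a fixed function. An estimate is *correct* if it lies in the promised range. Define
$$G(Q)=\{x\in x_1+2RB^n:\ \hat v(Q,x)\ge\hat v(Q)/\lambda\}$$
if $\hat v(Q)\ge v_0$, and $G(Q)=\emptyset$ otherwise.

**Algorithm 3.1:**

1. Draw $M$ sequences of $k$ samples. Their non-empty prefixes are the *candidates*.
2. Draw $O(\varepsilon^{-2}\log(Mk/\delta))$ new samples. Output the region $G(Q)$, among the candidates $Q$, that contains the most of them.

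**Theorem 3.2** *Algorithm 3.1 solves DT$[\mu]$ for every convex body in time $(2/\varepsilon)^{O(k)}\operatorname{poly}(n,\log R,\log(1/\delta))$.*

**Proof:** Fix a candidate $Q$. Call $x\in x_1+2RB^n$ *exceptional* if $\hat v(Q,x)$ is incorrect. The expected volume of the exceptional points is at most $\beta(2R)^n\operatorname{vol}K$. Hence, with probability at least $1-\delta/2$, every candidate has a correct estimate and exceptional volume at most $\eta\operatorname{vol}K$.

In that case, a non-exceptional $x\in G(Q)$ has $\hat v(Q,x)\ge4\xi$, and so
$$v(Q,x)\ge\frac{\hat v(Q,x)}{1+\eta}\ge\frac{v(Q)}{(1+\eta)\lambda}>0 .$$
By (1), such points have volume at most $(1+\eta)\lambda\operatorname{vol}K'$. Therefore
$$\operatorname{vol}G(Q)\le\big((1+\eta)^{2n+1}+\eta\big)\operatorname{vol}K\le(1+\eta)^{4n}\operatorname{vol}K\le(1+\mu)^n\operatorname{vol}K .$$

Let $H$ be a translate of largest probability. We may assume that $D(H)>\varepsilon$. Suppose that a sequence satisfies
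$$x_1\in H\quad\text{and}\quad x_{i+1}\in H\setminus G(x_1,\dots,x_i)\ \text{ for all }i<k, \tag{3}$$
and that all its prefixes have correct estimates. The first estimate is at most $(1+\eta)^{n+1}\operatorname{vol}K$. By (2), all of them are at least $\eta^n\operatorname{vol}K$. By (3), each step divides the estimate by more than $\lambda$. This contradicts the choice of $k$.

Call a sequence *lucky* if some prefix $Q$ has $D(H\setminus G(Q))\le\varepsilon/2$ or has an incorrect estimate. Until such a prefix appears, each new sample satisfies (3) with probability more than $\varepsilon/2$. So, for every random string, a sequence is lucky with probability at least $(\varepsilon/2)^k$. One of the $M$ sequences is then lucky with probability at least $1-\delta/4$.

If moreover all candidates have correct estimates, some candidate has $D(G(Q))\ge D(H)-\varepsilon/2$. By Hoeffding's inequality, Step 2 estimates every $D(G(Q))$ within $\varepsilon/4$, with probability at least $1-\delta/4$. □

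The same argument applies to the combinatorial setting of [3], with no loss in the count. We try all sequences of at most $k$ input points. Extending a sequence according to (3) for as long as possible shows that one of them has $H\cap P\subseteq G(Q)$. The result should be compared with Theorem 2.2.

**Corollary 3.3** *Given a finite multi-set $P$, one can find with high probability, in time $|P|^{O(k)}\operatorname{poly}(n,k,\log R)$, a region of volume at most $(1+\mu)^n\operatorname{vol}K$ that contains as many points of $P$ as any translate of $K$. The region is determined by at most $k$ points of $P$ and a random string.*

## 4 Hardness of the Densest Translate Problem

We now show that the exponential dependence on $1/\mu$ is unavoidable. Hiding spikes on a ball is a familiar source of oracle lower bounds [5]. Here the spikes must contain a translate of almost half of the data, and must stay hidden from an algorithm that sees the data.

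**Theorem 4.1** *There is a constant $c>0$ such that the following holds whenever $5/n\le\mu\le c$. No algorithm solves DT$[\mu]$ with $R=3\sqrt n$ and $\varepsilon=\delta=1/10$ if it uses at most $q=e^{c/\mu}$ samples and oracle calls, and its regions use at most $q$ oracle calls per membership test.*

We use a random instance. Put $a=4\mu$, $N=\lceil e^{1/(1600a)}\rceil$ and $\beta=Ne^{-1/(800a)}$. Let $\nu$ be the uniform distribution on $(1+a)B^n$. Let $X$ consist of $N$ independent points from $\nu$, and let $D$ be uniform on $X$. Independently, let $w$ be $20a$ times a standard Gaussian vector. Writing $\hat x=x/\|x\|$, define
$$Y=\{x\in X:\ w\cdot\hat x\ge2a\},\qquad K=\operatorname{conv}\big(B^n\cup(Y-w)\big).$$
Thus $w+K$ contains $Y$, while the samples carry no information about $w$.

**Lemma 4.2** *For fixed $X$ and a fixed unit vector $u$, we have $\Pr_w[h_K(u)>1]\le\beta$ and $\mathbb E_w[h_K(u)-1]\le40a\beta$.*

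**Proof:** Let $x\in X$ and $\Delta=\|\hat x-u\|\le2$. Since $\hat x\cdot u=1-\Delta^2/2$, we have
$$x\cdot u\le(1+a)(1-\Delta^2/4)\le1+a-\Delta^2/4 .$$
If $x\in Y$, it follows that
$$(x-w)\cdot u-1\ \le\ w\cdot(\hat x-u)-a-\Delta^2/4\ \le\ w\cdot(\hat x-u)-\sqrt a\,\Delta .$$
For fixed $x$, the right hand side is distributed as $20a\Delta(g-t)$, where $g$ is standard normal and $t^2/2=1/(800a)$. Both $\Pr[g>t]$ and $\mathbb E(g-t)_+$ are at most $e^{-t^2/2}$. Summing over $x\in X$ gives the two claims. □

**Proof of Theorem 4.1:** If $c$ is small then $n$ and $N$ are large, $\beta$ is small, and $4q\beta+q/N<0.1$. Each of the following events has probability at least $0.99$.

- $\|w\|\le\sqrt n$, so that $K\subseteq3\sqrt nB^n$.
- $|Y|\ge0.45N$. Indeed, as $n$ and $N$ grow, $|Y|/N$ tends in probability to $\Pr[g\ge0.1]>0.46$.
- $\operatorname{vol}K\le(1+\mu)^n\operatorname{vol}B^n$. This follows from Lemma 4.2, Markov's inequality and Theorem 2.4.

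Suppose that the algorithm exists, and let $G$ be its output. (On illegal instances we stop any run that exceeds its budget.) With probability at least $0.87$, the three events hold and the algorithm succeeds. Then $D(G)\ge0.35$ and
$$\nu(G)\le\big((1+\mu)^2/(1+4\mu)\big)^n\le e^{-\mu n}<0.01 .$$
Hence $\mathbb E\,D(G)\ge0.30$ and $\mathbb E\,\nu(G)\le0.14$.

These expectations are the acceptance probabilities of two experiments. In both we run the algorithm and then test one new point, drawn from $D$ in the first experiment and from $\nu$ in the second.

Replace the oracle for $K$ by the oracle for $B^n$. All queries are now independent of $w$. The two oracles agree on a query $y$ if $y\in B^n$, and also if $h_K(y/\|y\|)=1$. By Lemma 4.2, the replacement changes each acceptance probability by at most $2q\beta$.

After the replacement, the algorithm knows only the points of $X$ that it has sampled. Any other point of $X$ is an independent draw from $\nu$. So the two acceptance probabilities differ by at most $q/N$. Altogether $\mathbb E\,D(G)-\mathbb E\,\nu(G)<0.1$, a contradiction. □

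Taking $\mu=5/n$, we see that a volume factor of $100$ already requires exponential time for general bodies.

## 5 Computation of Dense Separable Regions

The main result of this section is:

**Theorem 5.1** *For each $\varepsilon>0$ there is a constant $c_\varepsilon$ such that DSR can be solved with accuracy $\varepsilon$ in time $\big(n\log(4/V\delta)\big)^{c_\varepsilon}$.*

The proof has four parts. In Subsection 5.1 we compute from the sample a list of product densities that competes, point by point, with every product density. In Subsection 5.2 we associate a product density with each separable set. Subsection 5.3 presents the algorithm, which solves a semidefinite program over the level sets of the listed densities. Subsection 5.4 shows that this program has a good solution. We assume throughout that $\varepsilon\le1/10$.

### 5.1 A List of Candidate Densities

A *grid* partitions each coordinate of $[0,1]^n$ into at most $N$ intervals. Its *cells* are the products of these intervals. A product density $p=\prod_jp_j$ on $[0,1]^n$ is a *grid density* if each $p_j$ is constant on the intervals. For product densities $p$ and $z$ we use the metric
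$$d(p,z)=\Big(\sum_jd_j^2\Big)^{1/2},\qquad d_j^2=\int(\sqrt{p_j}-\sqrt{z_j})^2 .$$
The functions $g_j=\sqrt{z_j/p_j}-1$, defined where $p_j>0$, satisfy
$$\int g_jp_j=-d_j^2/2,\qquad\int g_j^2p_j\le d_j^2 . \tag{4}$$
For a multi-set $U$ of cells, $\Pr_U$ and $\mathbb E_U$ refer to choosing a uniform element of $U$ and then a uniform point $x$ of that cell.

**Theorem 5.2** *Given a multi-set $P$ of $m$ cells, one can compute in time $\operatorname{poly}(n,N,m)$ a list $\mathcal L$ of $n^{O(1)}$ grid densities with the following property. For each $\varepsilon$ there is a constant $C=C(\varepsilon)$ such that, for every product density $z$, there are $p\in\mathcal L$ and weights $a_q\ge0$ with*
$$\sum_{q\in\mathcal L}a_q\,(1+d(q,z))\le\varepsilon,$$
*for which, with $\Pr_P$-probability at least $1-\varepsilon$, one of the following holds:*

- **(F)** *$z(x)\le a_qq(x)$ for some $q\in\mathcal L$.*
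- **(N)** *$d(p,z)\le C$, $p(x)>0$, and $|\ln(z(x)/p(x))|\le C$.*

*Under each listed density, each interval has probability $0$ or at least $m^{-3}$.*

In words, at almost every data point, either the list beats $z$ by a wide gap, or one listed density near $z$ matches it up to a constant. Nothing is assumed about the data. The proof is in the appendix.

### 5.2 From Separable Sets to Product Densities

Let $\gamma=\varepsilon/(4n^2)$, and let $\rho$ be the largest power of two with $\rho\le\varepsilon V/(40n3^n)$. Put $t_0=0$ and $t_{i+1}=t_i+\rho(1+\lfloor\gamma t_i/\rho\rfloor)$.

The *grid anchored at* $y\in[0,1]^n$ is obtained by rounding each $y_j$ down to a multiple $\bar y_j$ of $\rho$, and cutting the $j$-th coordinate at the points $\bar y_j\pm t_i$. Since $t_{i+1}\ge(1+\gamma)t_i$, this grid has $N=O(\gamma^{-1}\log(1/\rho))$. All its intervals have length at least $\rho$.

**Lemma 5.3** *Let $H$ be a separable set of volume at most $V$, and let the grid be anchored at a point of $H$. There is a separable set $H'=\{\Phi\le0\}$ of volume $V'\le(1+\varepsilon)V$ such that $\Phi<0$ on every cell that meets $H$.*

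**Proof:** Let $w_j$ be the width of $H$ in coordinate $j$. A cell that meets $H$ has $j$-th side at most $b_j=2\rho+\gamma w_j$. So it lies in $H^+=H+\prod_j[-b_j,b_j]$. The set $H^+\cap[0,1]^n$ is separable, with the functions $t\mapsto\min_{|u|\le b_j}\varphi_j(t+u)$, where $\varphi_j=+\infty$ outside $[0,1]$.

Moving any coordinates of a point of $H$ to minimizers of the respective $\varphi_j$ keeps the point in $H$. Hence $H$ contains, for each $j$, a segment of length $w_j$ parallel to the $j$-th axis. By convexity it contains a box with sides $w_j/n$. Therefore
$$\operatorname{vol}\Big(H+\prod_j[-\gamma w_j,\gamma w_j]\Big)\le(1+2n\gamma)^n\operatorname{vol}H\le e^{\varepsilon/2}V .$$
To obtain $H^+$ we add $n$ axis-parallel segments of length $4\rho$. All the sets involved are convex and lie in $[-1,2]^n$, so each segment adds at most $4\rho3^{n-1}$ to the volume. Thus $\operatorname{vol}H^+<(1+\varepsilon)V$. It remains to subtract a small positive constant from the defining sum. □

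The next lemma writes $H'$ as part of a level set $\{z\ge\tau\}$. The obvious bound $\operatorname{vol}\{p\ge t\}\le1/t$ is too weak for us, since for a ball $1/\tau$ is about $\sqrt n\,V'$. Part (iii) recovers this factor.

**Lemma 5.4** *For $H'$ as in Lemma 5.3, there are a product density $z$ and $\tau>0$ such that:*

1. *$z\ge\tau$ on $H'$.*
2. *$\operatorname{vol}\{z\ge e^{-s}\tau\}\le e^sV'$ for all real $s$.*
3. *Let $p,p'$ be product densities such that $p'$ vanishes wherever $p$ does. For an absolute constant $A$ and all $t>0$,*
$$\int_{\{p\ge t\}}\frac{p'}{p}\le A\,\frac\tau t\,V'\,\big(1+d(p,z)+d(p',z)\big).$$

**Proof:** By the Brunn–Minkowski inequality, $\ln\operatorname{vol}\{\Phi\le s\}$ is concave in $s$. It is non-decreasing and finite near $0$. So, for some $\theta\ge0$, we have $\operatorname{vol}\{\Phi\le s\}\le e^{\theta s}V'$ for all $s$.

Let $\Psi=\theta\Phi=\sum_j\psi_j(x_j)$, with the convention $0\cdot\infty=\infty$. Then $\operatorname{vol}\{\Psi\le s\}\le e^sV'$ for all $s$. (If $\theta=0$, the set where $\Phi$ is finite has volume $V'$.) Let $z=\tau e^{-\Psi}$, with $\tau$ the normalizing constant. This gives (i) and (ii).

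For (iii) define
$$\sigma(p',p)^2=\sum_j\mathbb E\min\big(1,|\ln p_j(a)-\ln p_j(b)|\big)^2,$$
where $a,b$ are independent with density $p_j'$. The minimum is read as $1$ if $p_j$ vanishes at $a$ or at $b$.

*Step 1: $\operatorname{Var}_z\Psi\le7\sigma(z,z)^2$.* Let $X=\psi_j(a)-\min\psi_j$ with $a\sim z_j$, and let $X'$ be an independent copy. The length of $\{\psi_j\le\min\psi_j+s\}$ is concave in $s\ge0$. So, given $X'$, the law of $X-X'$ on $(0,\infty)$ has a density $e^{-s}f(s)$ with $f$ non-increasing. For such $f$,
$$\int_0^\infty s^2e^{-s}f\ \le\ \frac{2}{2-5/e}\int_0^1s^2e^{-s}f .$$
Hence $2\operatorname{Var}X=\mathbb E(X-X')^2\le13\,\mathbb E\min(1,(X-X')^2)$. Now sum over $j$.

*Step 2: $1/(1+\sigma(z,z))=O(\tau V')$.* By (ii), $\Pr_z[s\le\Psi\le s+1]\le e\tau V'$ for all $s$. Chebyshev's inequality then gives $3/4\le(1+4\sqrt{\operatorname{Var}_z\Psi})\,e\tau V'$. Apply Step 1.

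*Step 3: $\sigma(z,z)\le\sigma(p',p)+6d(p,z)+2d(p',z)$.* We have $\min(1,|\ln(z_j/p_j)|)\le3|1-\sqrt{p_j/z_j}|$, and the right side has norm at most $3d_j$ in $L^2(z_j)$. The triangle inequality in $L^2$ gives $\sigma(z,z)\le\sigma(z,p)+6d(p,z)$.

Next, for any function $0\le f\le1$ of two variables,
$$\big\|f\sqrt{z_j\otimes z_j}\big\|_2\le\big\|f\sqrt{p_j'\otimes p_j'}\big\|_2+2\big\|\sqrt{z_j}-\sqrt{p_j'}\big\|_2 .$$
This gives $\sigma(z,p)\le\sigma(p',p)+2d(p',z)$.

By Theorem 2.5 and Steps 2 and 3, for every $s$,
$$\Pr_{p'}[s\le\ln p\le s+1]\le\frac{1+A_0}{1+\sigma(p',p)}=O(\tau V')\,\big(1+d(p,z)+d(p',z)\big).$$
Split $\{p\ge t\}$ into the sets $\{e^it\le p<e^{i+1}t\}$, $i\ge0$. On the $i$-th set $1/p\le e^{-i}/t$. Summing over $i$ proves (iii). □

### 5.3 The Profile Algorithm

For $q\in\mathcal L$ and $x$ in the support of $q$, define the integer *score*
$$r_q(x)=\sum_j\big\lfloor(n/\varepsilon)\ln q_j(x_j)\big\rfloor .$$
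A *layer* of $q$ is a set of the form $\{r_q=b\}$. It is a union of cells, and $q$ varies on it by a factor of at most $e^\varepsilon$. Since $m^{-3}\le q_j\le1/\rho$ on the support, $q$ has $O(n^2\varepsilon^{-1}\log(m/\rho))$ non-empty layers.

Fix an integer $t$. Let $\chi(x)$ be the vector of the indicators of all events that specify the grid intervals of at most $t$ coordinates. A *profile* is a function
$$F(x)=\sum_Y\mathbf 1_Y(x)\,\chi(x)^{\!\top}M_Y\,\chi(x).$$
Here $Y$ ranges over the layers of all listed densities, and each $M_Y$ is a positive semidefinite matrix with entries of absolute value at most $b_0$. Profiles are non-negative and constant on cells. We view a multi-set of points also as a multi-set of cells.

**Lemma 5.5** *There are an absolute constant $A_1$, and constants $t,b_0$ depending only on $\varepsilon$, with the following property. Let $H$ be a separable set of volume at most $V$. Let the grid be anchored at a point of $H$, and let $\mathcal L$ be the list computed from a multi-set $P$ of $m$ points. Then some profile satisfies*
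$$\int F\le(1+A_1\varepsilon)V,\qquad\sum_{x\in P}\min(1,F(x))\ge|H\cap P|-\varepsilon m .$$

We prove the lemma in the next subsection. The following algorithm takes a sample $P$ of size $m$.

**Algorithm 5.6:** For each $y\in P$ do:

1. Form the grid anchored at $y$, and compute the list $\mathcal L$ of Theorem 5.2.
2. Among the profiles with $\int F\le(1+A_1\varepsilon)V$, maximize $\sum_{x\in P}\min(1,F(x))$ up to an error of $\varepsilon m$.
3. Round the matrix entries to binary fractions, changing $F$ by at most $\varepsilon V$ everywhere. Clip the result to $[0,1]$, divide it by $1+(A_1+1)\varepsilon$, and call it $F'$.
4. Cut each cell into $k=\lceil1/\varepsilon\rceil$ equal slices along the first coordinate. For $i=1,\dots,k$, let $G_{y,i}$ contain, in each cell, $\lfloor kF'\rfloor$ cyclically consecutive slices starting with slice $i$.

Output the region $G_{y,i}$ that contains the most points of $P$.

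**Proof of Theorem 5.1:** Each entry of $\int_Y\chi\chi^{\!\top}$ is computed exactly by dynamic programming over the coordinates and the partial scores. Step 2 is thus a bounded semidefinite program of polynomial size, and the ellipsoid method [14] solves it to the required accuracy.

Each region has volume at most $\int F'\le V$. Each point $x$ belongs to at least a fraction $F'(x)-\varepsilon$ of the regions $G_{y,1},\dots,G_{y,k}$. Apply Lemma 5.5 with $y\in H\cap P$, if there is such a point. It follows that the output $G$ satisfies
$$|G\cap P|\ge|H\cap P|-O(\varepsilon)m$$
for every separable set $H$ of volume at most $V$.

The output is determined by the rounded anchor, the supports and integer tables that define the scores, the rounded matrices, and $i$. These take $b(m)=(n\log(4m/V))^{O_\varepsilon(1)}$ bits. Choose $m=(n\log(4/V\delta))^{O_\varepsilon(1)}$ with $\varepsilon^2m\ge b(m)+\ln(4/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical and true probabilities differ by at most $\varepsilon$ for all $2^{b(m)}$ possible outputs and for one fixed $\varepsilon$-optimal $H$. The accuracy is therefore $O(\varepsilon)$, with an absolute constant, and we rescale $\varepsilon$. □

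### 5.4 Existence of a Good Profile

Points of type (F) are covered cheaply by whole layers. For points of type (N) we use polynomial approximation, as in agnostic and reliable learning [15, 16]. The approximation expands $e^{i\omega\ell}$ in elementary symmetric polynomials, a device used in pseudorandomness [13].

Say that a function has *degree* $t$ if it is a sum of functions of at most $t$ coordinates. Let $\ell(x)=\sum_j\ell_j(x_j)$, where each $\ell_j$ takes values in $[-\infty,\infty)$. Let $s_j$ be $\ell_j$ clipped to $[-1,1]$, and put
$$S_1=\sum_js_j,\qquad S_2=\sum_js_j^2,\qquad S=|S_1|+S_2 .$$
The *trapezoid* of an interval $I$ is the function $f(y)=\max(0,1-\operatorname{dist}(y,I)/\varepsilon)$.

**Lemma 5.7** *For all $C,\varepsilon,\eta>0$ there is a constant $c$ with the following property. For each trapezoid $f$ of an interval in $[-C,C]$ and each $t$, there is a function $f_t$ of degree $t$ with*
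$$|f_t-f(\ell)|\le\eta+c\,2^{-t}e^{cS}.$$
*It has one summand for each set of at most $t$ coordinates, and the summands are bounded by $c2^t$.*

**Proof:** We have $f(y)=\int\hat f(\omega)e^{i\omega y}d\omega$ with $|\hat f(\omega)|\le c_0/(1+\omega^2)$, where $c_0$ depends only on $C$ and $\varepsilon$. This also holds for $y=-\infty$ if we put $e^{i\omega(-\infty)}=0$. Restricting the integral to $|\omega|\le\omega_0$, for a suitable constant $\omega_0$, costs at most $\eta$.

For such $\omega$ let $u_j=e^{i\omega\ell_j}-1$. Then $|u_j|\le c_1|s_j|$ and $|u_j-i\omega s_j|\le c_1s_j^2$, where $c_1$ depends only on $\omega_0$. Consider the polynomial $\pi(\zeta)=\prod_j(1+\zeta u_j)$, and note that $\pi(1)=e^{i\omega\ell}$. Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, we have $|\pi(\zeta)|\le e^{c_2S}$ on the circle $|\zeta|=2$.

The coefficient of $\zeta^h$ is a function of degree $h$. By Cauchy's estimate its modulus is at most $2^{-h}e^{c_2S}$. Sum the coefficients with $h\le t$, integrate against $\hat f$ over $|\omega|\le\omega_0$, and take the real part. The bound on the summands follows from $|u_j|\le2$. □

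**Proof of Lemma 5.5:** Take $V'$, $z$ and $\tau$ from Lemmas 5.3 and 5.4. Take $C$, $p$ and the weights $a_q$ from Theorem 5.2. Call $x$ *good* if $z(x)\ge\tau$ and (F) or (N) holds. Since $z\ge\tau$ on all cells that meet $H$,
$$\Pr_P[x\text{ is good}]\ge|H\cap P|/m-\varepsilon . \tag{5}$$
We first build a non-negative function that is at least $1$ on the good points.

*Points of type (F).* Let $F_1$ be the sum, over all $q$ with $a_q>0$, of the indicators of the layers of $q$ that meet $\{q\ge\tau/a_q\}$. Then $F_1\ge1$ on the good points of type (F). These layers lie in $\{q\ge e^{-\varepsilon}\tau/a_q\}$. Lemma 5.4(iii), with both densities equal to $q$, gives
$$\int F_1\le\sum_qAe^\varepsilon a_qV'(1+2d(q,z))=O(\varepsilon)V .$$

*Points of type (N).* If $d(p,z)>C$ there are none, and we set $F_2=0$. Otherwise let $\ell_j=\ln(z_j/p_j)$ where $p_j>0$, and $\ell_j=0$ elsewhere. Let $W=\{p\ge e^{-C-1}\tau\}$. We claim that for every $c\ge0$ there is a constant $E(c)$, depending only on $c$ and $C$, such that
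$$\int_We^{cS}\le E(c)V'. \tag{6}$$

It suffices to bound the integral of $\prod_je^{c(\pm s_j+s_j^2)}$ for each of the two signs. Let $Z_j=\int p_je^{c(\pm s_j+s_j^2)}$ and $p_j'=p_je^{c(\pm s_j+s_j^2)}/Z_j$. The functions $g_j$ in (4) satisfy $|s_j|\le3|g_j|$ and $|s_j-2g_j|\le12g_j^2$. Hence
$$\int s_j^2p_j\le9d_j^2,\qquad\Big|\int s_jp_j\Big|\le13d_j^2 .$$
It follows that $Z_j=1+O_c(d_j^2)$. Since also $e^{-2c}\le Z_j\le e^{2c}$, we get $\sqrt{p_j'/p_j}=1+O_c(|s_j|+d_j^2)$. Thus $\prod_jZ_j$ and $d(p',p)$ are bounded in terms of $c$ and $C$. The integrand equals $(\prod_jZ_j)\,p'/p$, so Lemma 5.4(iii) proves (6).

We choose the remaining constants in the following order.

- Take $0<\eta\le\varepsilon$ with $\eta^2E(0)\le\varepsilon^2$.
- Take $c$ from Lemma 5.7.
- Take $h$ with $2E(1)/h^2\le\varepsilon$.
- Take $t\ge1$ with $c2^{-t}e^{2ch}\le\varepsilon$ and $c^24^{-t}E(2c)\le\varepsilon^2$.

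Consider the layers $Y$ of $p$ that contain a good point of type (N). They are disjoint and lie in $W$. Let $f^Y$ be the trapezoid of the interval
$$\big[\max\big(-C,\ \ln(\tau/\sup\nolimits_Yp)\big),\ C\big].$$
Then $f^Y(\ell)=1$ at the good points of type (N) in $Y$. Conversely, if $x\in Y$ and $f^Y(\ell(x))>0$, then $z(x)\ge e^{-2\varepsilon}\tau$. By Lemma 5.4(ii),
$$\sum_Y\int_Yf^Y(\ell)^2\le e^{2\varepsilon}V'. \tag{7}$$
Define
$$F_2=\sum_Y\mathbf 1_Y\cdot\left(\frac{(f_t^Y)^2}{(1-2\varepsilon)^2}+\frac{S_1^2+S_2^2}{h^2}\right).$$
At a good point of type (N), either $S_1^2+S_2^2\ge h^2$, or $S\le2h$ and so $f_t^Y\ge1-2\varepsilon$. In both cases $F_2\ge1$.

By (6), (7), Lemma 5.7 and the triangle inequality in $L^2$,
$$\Big(\sum_Y\int_Y(f_t^Y)^2\Big)^{1/2}\le(e^\varepsilon+2\varepsilon)\sqrt{V'} .$$
Since $S_1^2+S_2^2\le2e^S$, the second term of $F_2$ has integral at most $\varepsilon V'$. Therefore $\int(F_1+F_2)\le(1+A_1\varepsilon)V$ for an absolute constant $A_1$.

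*Averaging.* Describe $x$ by its cell and its relative position $u\in[0,1]^n$ in the cell. For fixed $u$, the functions $f_t^Y$, $S_1$, $S_2$ and $1$ are linear forms in $\chi(x)$, with coefficients bounded in terms of $\varepsilon$. So, for fixed $u$, the function $F_1+F_2$ is a profile, for a suitable $b_0$.

Its average $F$ over $u$ is again a profile, and $\int F=\int(F_1+F_2)$. On each cell, $\min(1,F)$ is at least the fraction of the cell that is good. Together with (5), this proves the lemma. □

## 6 Conclusions

We end with the limits of these results and some open questions.

- The exponents in Theorems 3.2 and 4.1 differ by a factor of $\log(1/\mu)$. We do not know which one is right.
- Theorem 4.1 concerns bodies given by an oracle. It leaves open whether the margin can be removed for every polytope given by a list of its facets.
- The exponent $c_\varepsilon$ in Theorem 5.1 grows very fast, and the algorithm is not practical. The list of Theorem 5.2 takes fixed polynomial time, so the dependence on $\varepsilon$ enters the exponent only through the degree $t$.
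- Our separable sets are convex and use the standard coordinates. We do not know whether either restriction can be dropped (the first one over a finite alphabet).

## A Proof of Theorem 5.2

We use second moment bounds as certificates, as in robust and list-decodable estimation [6, 7] and in [11]. We reduce correlations by splitting the data, in the spirit of [9]. The difficulty is that arbitrary data need not contain any large weakly correlated part. We show that, where correlations persist, they yield densities that beat every single product density.

### A.1 Concentrated Sets

All sets of cells below are multi-sets. Let $p_U$ be the product of the marginals of $\Pr_U$. For a tuple $g=(g_1,\dots,g_n)$ of functions on $[0,1]$, put
$$\|g\|_p^2=\sum_j\int g_j^2p_j,\qquad\tilde g_p(x)=\sum_j\Big(g_j(x_j)-\int g_jp_j\Big).$$
Let $p$ be a grid density that is positive on the cells of $U$. We call $U$ *$(p,L)$-concentrated* if $\mathbb E_U\,\tilde g_p^{\,2}\le L\|g\|_p^2$ for all $g$ of finite norm. By the Cauchy–Schwarz inequality, every $U$ is $(p_U,n)$-concentrated.

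**Lemma A.1**

*(a) Let $U$ be $(p,L)$-concentrated, and let $W\subseteq U$ with $|W|\ge\alpha|U|$. Then $W$ is $(p,L/\alpha)$-concentrated, and $d(p_W,p)^2\le L/\alpha$.*

*(b) Let $U$ be $(p,L)$-concentrated, let $z$ be a product density, and let $d=d(p,z)$. Then $\mathbb E_U(\ln(z/p))_+^2\le4Ld^2$, and for all $s\ge0$,*
$$\Pr_U\big[z>e^{s-d^2/2}p\big]\le\min(2L/s,\ 16L/d^2).$$

*(c) Let $U_i$ be disjoint $(q_i,L)$-concentrated sets, where the $q_i$ have pairwise distances at most $r$. Let $\alpha_i$ be their relative sizes, and let $p$ have the marginals $p_j=\sum_i\alpha_iq_{i,j}$. Then the union of the $U_i$ is $(p,2L+8r^2)$-concentrated.*

**Proof:** (a) The first claim is immediate. For the second, take $g_j=(p_W)_j/p_j-1$. Then $\|g\|_p^2=\mathbb E_W\,\tilde g_p\le\sqrt{L/\alpha}\,\|g\|_p$, and $d(p_W,p)\le\|g\|_p$.

(b) Take $g$ as in (4). Then $\ln(z/p)\le2\sum_jg_j=2\tilde g_p-d^2$, and $\mathbb E_U(2\tilde g_p)^2\le4Ld^2$. This gives the first claim. It also bounds the probability by $4Ld^2/(s+d^2/2)^2$, which gives the second.

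(c) Write $\tilde g_p=\tilde g_{q_i}+\Delta_i$, where $\Delta_i=\sum_j\int g_j(q_{i,j}-p_j)$. Since $d^2$ is convex in the marginals, $d(q_i,p)\le r$. By Cauchy–Schwarz, $\Delta_i^2\le2r^2(\|g\|_{q_i}^2+\|g\|_p^2)$. Now average $\tilde g_p^{\,2}\le2\tilde g_{q_i}^{\,2}+2\Delta_i^2$ over the union, using $\sum_i\alpha_i\|g\|_{q_i}^2=\|g\|_p^2$. □

### A.2 Splitting

Write $\operatorname{KL}(q\|p)=\int q\ln(q/p)$. The walk in the next proof follows the iterated rounding method of Beck and Fiala [2].

**Lemma A.2** *Given $W$ and $\beta\ge1$, one can find in polynomial time one of the following:*

1. *a $(p_W,2\beta)$-concentrated subset of size at least $|W|/2$;*
2. *a partition of $W$ into sets $W_1,W_2$ of relative sizes $\alpha_1,\alpha_2\ge1/6$, with $\sum_i\alpha_i\operatorname{KL}(p_{W_i}\|p_W)\ge\beta/16$.*

**Proof:** Let $p=p_W$ and $M=|W|$. Consider the Euclidean space of tuples $g$ that are constant on the grid intervals, with norm $\|\cdot\|_p$. For $w\in W$, let $\xi_w$ be the vector that represents the functional $g\mapsto\tilde g_p(w)$. Then $\sum_w\xi_w=0$. Define the quadratic form
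$$J(\theta)=\Big\|\frac1M\sum_w\theta_w\xi_w\Big\|_p^2-\frac\beta M\sum_w\theta_w^2 .$$

We walk in the cube $[-1,1]^W$, starting at $\theta=0$. Let $F=\{w:|\theta_w|<1\}$. Suppose that $|F|\ge M/2$ and that some $y$ supported on $F$ has $J(y)>0$. Then $J$ is convex on the line $\theta+\mathbb Ry$. We move, without decreasing $J$, to one of the two points where this line leaves the cube. Each move shrinks $F$, so the walk stops within $M$ moves.

*Case 1: the walk stops with $|F|\ge M/2$.* For $g$ in our space, take $y_w=\tilde g_p(w)$ on $F$, and let $s=\frac1M\sum_Fy_w^2$. Since $J(y)\le0$,
$$s=\Big\langle\frac1M\sum_Fy_w\xi_w,\ g\Big\rangle\le\sqrt{\beta s}\,\|g\|_p ,$$
so $s\le\beta\|g\|_p^2$.

Write a general tuple as $g=\bar g+h$, where $\bar g$ consists of the averages over the intervals. Within a cell, the $h_j(x_j)$ are independent and have mean zero. Hence
$$\frac1M\sum_{w\in F}\mathbb E[\tilde g_p^{\,2}\mid w]\le\beta\|\bar g\|_p^2+\|h\|_p^2\le\beta\|g\|_p^2 .$$
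So $F$ gives the first outcome.

*Case 2: the walk stops with $|F|<M/2$.* Since $J(\theta)\ge0$, we have $\|\frac1M\sum\theta_w\xi_w\|_p^2\ge\beta/2$. By convexity, we can push the remaining coordinates to $\pm1$ without decreasing this norm.

For $X\subseteq W$ write $\xi(X)=\frac1M\sum_{w\in X}\xi_w$. The smaller sign class $X$ has $\|\xi(X)\|_p^2\ge\beta/8$, and so is not empty. If $|X|\ge M/6$, let $W_1=X$. Otherwise $M\ge7$, and we cut $W\setminus X$ into two parts whose sizes differ by at most one. Both sizes lie between $M/6$ and $M/2$. The vectors of the two parts sum to $-\xi(X)$, and we let $W_1$ be the part with the longer vector. In either case $\|\xi(W_1)\|_p^2\ge\beta/32$. Let $W_2=W\setminus W_1$.

The $j$-th component of $\xi(W_1)$ is the function $\Pr_W[w\in W_1\mid x_j]-\alpha_1$. The quantity $\sum_i\alpha_i\operatorname{KL}(p_{W_i}\|p)$ is the sum over $j$ of the mutual information between $x_j$ and the event $w\in W_1$. By Pinsker's inequality it is at least $2\|\xi(W_1)\|_p^2\ge\beta/16$. □

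**Lemma A.3** *Let $\kappa\ge2$ be an integer and $T=32\kappa^4$. Let $U$ be $(p,L)$-concentrated, with $L\ge\kappa^3$. With at most $2^T$ applications of Lemma A.2 one can find $W\subseteq U$, of size at least $216^{-T}|U|$, and a grid density $q$, such that one of the following holds:*

- *(tight) $W$ is $(q,2L/\kappa^3)$-concentrated;*
- *(gaining) $q\ge e^{\kappa L}p$ on $W$, and $d(q,p)^2\le6^TL$.*

**Proof:** Apply Lemma A.2 recursively to depth $T$, with $\beta=L/\kappa^3$. If its first outcome ever occurs, we have a tight set. Otherwise, each split of a set $X$ satisfies
$$\sum_i\alpha_i\operatorname{KL}(p_{X_i}\|p)=\operatorname{KL}(p_X\|p)+\sum_i\alpha_i\operatorname{KL}(p_{X_i}\|p_X)\ge\operatorname{KL}(p_X\|p)+\beta/16 .$$
So some leaf $X$, with $q=p_X$, has $\mathbb E_X\ln(q/p)=\operatorname{KL}(q\|p)\ge2\kappa L$.

Since $|X|\ge6^{-T}|U|$, Lemma A.1 gives $d(q,p)^2\le6^TL$ and $\mathbb E_X(\ln(q/p))_+^2\le4\cdot36^TL^2$. Let $W$ consist of the cells of $X$ on which $\ln(q/p)\ge\kappa L$. By Cauchy–Schwarz,
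$$\kappa L\le\mathbb E_X[\mathbf 1_W\ln(q/p)]\le2\cdot6^TL\sqrt{|W|/|X|}.$$
Thus $|W|\ge36^{-T}|X|$, and $W$ is gaining. □

### A.3 Descent and Recursion

Given $z$, the *cost* of weights $(a_q)$ is $\sum_qa_q(1+d(q,z))$. The weights *fail* at $x$ if (F) does not hold there.

Let $\Lambda\ge\Lambda_*$, where $\Lambda_*$ is a sufficiently large absolute constant. Put $\kappa=\lfloor(\ln\Lambda)^{1/5}\rfloor$ and $T=32\kappa^4$. Then $\kappa$ is large and $2\cdot216^T\le\Lambda$.

A list *settles* a set $U$ if, for every product density $z$, it admits weights of cost at most $\exp(-\Lambda^{1/3})$ that fail with $\Pr_U$-probability at most $65/\kappa$.

**Lemma A.4** *Let $U$ be $(p,L)$-concentrated, with $\sqrt\Lambda\le L\le\Lambda^2$. In time polynomial in $\Lambda$ and the input size one can find one of the following:*

1. *a subset of size at least $|U|/4$, and a list of at most $\Lambda$ densities that settles it;*
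2. *a subset of size at least $|U|/(4\kappa)$, and a density $p'$ for which it is $(p',L/(4\kappa))$-concentrated.*

**Proof:** As long as at least half of $U$ remains, the remainder is $(p,2L)$-concentrated. Apply Lemma A.3 to it, and remove the set found. This produces at most $\Lambda$ disjoint sets $W_i$, with densities $q_i$. Either the gaining sets or the tight sets cover at least a quarter of $U$. Keep only the sets of that kind, and let $U'$ be their union.

*Gaining sets.* Here $q_i\ge e^{2\kappa L}p$ on $W_i$, and $d(q_i,p)\le\Lambda^{3/2}$. Given $z$, let $d=d(p,z)$, and give each $q_i$ the weight $e^{-\kappa L-d^2/2}$. In $U'$ these weights fail only where $z>e^{\kappa L-d^2/2}p$. By Lemma A.1(b), this has probability at most $2/\kappa$ in $U$, and hence at most $8/\kappa$ in $U'$. The cost is at most
$$\Lambda e^{-\kappa L}e^{-d^2/2}(1+d+\Lambda^{3/2})\le\exp(-\Lambda^{1/3}).$$
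So $U'$ is settled.

*Tight sets.* Here $W_i$ is $(q_i,4L/\kappa^3)$-concentrated. Put $r=\sqrt L/\kappa$, and let $U^i$ be the union of the sets $W_h$ with $d(q_h,q_i)\le2r$. By Lemma A.1(c), $U^i$ is concentrated with parameter $8L/\kappa^3+128r^2\le L/(4\kappa)$. If some $U^i$ has size at least $|U'|/\kappa$, we have the second outcome.

Otherwise, consider any $z$. The sets $W_h$ with $d(q_h,z)\le r$ all lie in a single $U^i$, so they form at most a fraction $1/\kappa$ of $U'$. Give every other $q_h$ the weight $\exp(-d(q_h,z)^2/2)$. By Lemma A.1(b), the weights fail in $W_h$ with probability at most $16(4L/\kappa^3)/r^2=64/\kappa$. The cost is at most $\Lambda(1+r)e^{-r^2/2}\le\exp(-\Lambda^{1/3})$, since $r^2\ge\sqrt\Lambda/\kappa^2$. So $U'$ is settled. □

In the second outcome, the size of the set shrinks no faster than its concentration parameter. This keeps the number of pieces in the next lemma polynomial.

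**Lemma A.5** *Let $U$ be $(p,\Lambda)$-concentrated. In time polynomial in $\Lambda$ and the input size one can find a list of at most $\Lambda^4$ densities, and at most $\Lambda^3$ subsets $U^i$, called children, each of which is $(p^i,\Lambda^{3/4})$-concentrated for a known $p^i$. For every $z$ there are weights of cost at most $1/\Lambda$, and a set $U^*$ that is a child or is empty, such that*
$$\Pr_U[\text{the chosen element is not in }U^*\text{ and the weights fail}]\le66/\kappa .$$

**Proof:** Suppose that the remainder $U_0$ of $U$ has size at least $|U|/\Lambda$. Then it is $(p,\Lambda^2)$-concentrated. Apply Lemma A.4 to it with $L=\Lambda^2$. Keep following the second outcome until a settled set appears or $L$ falls below $\sqrt\Lambda$.

At all times the current set has size at least $L|U_0|/\Lambda^2$, and $L\ge\sqrt\Lambda/(4\kappa)\ge4$. So we end with a *block* of size at least $|U_0|/\Lambda^2\ge|U|/\Lambda^3$. Remove it and repeat.

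We obtain at most $\Lambda^3$ blocks, which cover all but a fraction $1/\Lambda$ of $U$. Each block is either settled or $(q_i,\sqrt\Lambda)$-concentrated for some $q_i$. The list consists of the settling lists and these $q_i$.

Put $r=\Lambda^{1/3}$. For each unsettled block $i$, let the child $U^i$ be the union of the unsettled blocks $h$ with $d(q_h,q_i)\le2r$. By Lemma A.1(c) it is concentrated with parameter $2\sqrt\Lambda+128r^2\le\Lambda^{3/4}$.

Given $z$, the unsettled blocks with $d(q_h,z)\le r$, if any, lie in one child. This is $U^*$. Every other unsettled block gets the weight $\exp(-d(q_h,z)^2/2)$. This weight costs at most $\exp(-\Lambda^{1/3})$, and it fails in the block with probability at most $16\sqrt\Lambda/r^2\le65/\kappa$.

Add the weights of the settled blocks. The total cost is at most $\Lambda^3\exp(-\Lambda^{1/3})\le1/\Lambda$. The failure probability outside $U^*$ is at most $65/\kappa+1/\Lambda\le66/\kappa$. □

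**Proof of Theorem 5.2:** We build a tree of triples $(U,p,\Lambda)$, where $U$ is $(p,\Lambda)$-concentrated. The root is $(P,p_P,n)$. If $\Lambda\ge\Lambda_*$, we apply Lemma A.5 and attach the children $(U^i,p^i,\Lambda^{3/4})$. The list $\mathcal L$ consists of all the lists produced and the densities $p$ of all the nodes.

The tree has depth $O(1+\log\log(n+2))$. Each level has at most $\prod_{i\ge0}n^{3(3/4)^i}=n^{12}$ nodes. So $|\mathcal L|=n^{O(1)}$, and the running time is polynomial.

The densities from Lemma A.3 have the form $p_X$. Lemma A.4 averages such densities once, and Lemma A.5 averages the results once more. All averaging coefficients are at least $1/m$. Hence every positive interval probability is at least $m^{-3}$.

Now fix $\varepsilon$ and $z$, and let $\Lambda_0\ge\Lambda_*$ be large in terms of $\varepsilon$. Start at the root, and pass to the child $U^*$ as long as $\Lambda\ge\Lambda_0$. Add up the weights provided by Lemma A.5 on the way.

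Along this path $\ln\Lambda$ decreases geometrically. So the costs sum to $O(1/\Lambda_0)$, and the failure probabilities sum to $O((\ln\Lambda_0)^{-1/5})$. We choose $\Lambda_0$ so that both sums are at most $\varepsilon/2$. If the path ends with an empty $U^*$, we are done, with an arbitrary $p$.

Otherwise it ends at a $(p,\Lambda_0)$-concentrated set $U$, with $p\in\mathcal L$. Choose $C\ge2$ with $16\Lambda_0/C\le\varepsilon/2$ and $(1+C)e^{-C}\le\varepsilon/2$. Let $d=d(p,z)$.

If $d>C$, add $e^{-d^2/2}$ to the weight of $p$. By Lemma A.1(b), (F) then holds in $U$ except with probability $16\Lambda_0/C^2\le\varepsilon/2$.

If $d\le C$, add $e^{-C}$ to the weight of $p$. By Lemma A.1(b), $z\le e^Cp$ in $U$ except with probability $2\Lambda_0/C\le\varepsilon/2$. Among these points, those with $z\le e^{-C}p$ satisfy (F), and the others satisfy (N).

In both cases the added cost is at most $\varepsilon/2$. □
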